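# Exact Path Following by Timing Alone for Robots with Oscillatory Internal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that adapts only the timing of a collision-free path, and not its shape, needs no extra clearance. Many robots, however, have internal dynamics, such as a swinging load, flexible modes or non-minimum-phase zero dynamics, which must be at rest on arrival. We ask when one monotone path parameter can achieve this on a curved path. For linear time-invariant internal dynamics with no real eigenvalue, we show that every trajectory obeying limits on velocity and higher derivatives can be retimed so that it obeys the same limits and ends with zero internal state. The number of inserted pauses and the added time are bounded independently of the trajectory. For controllable linear internal dynamics with an invertible system matrix, we determine the worst-case added time for following a path with tolerance $\epsilon\to0$ up to an additive constant. Its unbounded part depends only on the real eigenvalues and their Jordan blocks. For real-analytic nonlinear internal dynamics whose linearization at rest has no real eigenvalue along the path, we show that every piecewise analytic path can be followed exactly from rest to rest in finite time, with no controllability assumption. The timing laws are model-based, and their existence is proved by a topological fair-division argument.

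## I. Introduction

Planning a path first and timing it afterwards is attractive because collision avoidance is settled in the first step. The time governors of Arslan [1] apply this idea online. A fixed controller chases a point on the reference path, and the point advances at a rate proportional to the distance between the predicted robot motion and the obstacles. This is provably safe, but it relies on clearance, and the travel time through a corridor of clearance $\epsilon$ is at least of order $1/\epsilon$. More broadly, [1] proposes temporal adaptation of a plan as an alternative to geometric modification, on the grounds that path following escapes some limitations of trajectory tracking.

In this paper, we ask exactly which limitations timing can remove. A rigid, fully actuated robot can be kept on its path by feedforward control, so the question concerns robots with internal dynamics. Once such a robot is confined to a path, its internal state can be influenced only through a scalar speed that may not be negative, acting in a direction dictated by the path. We show, for linear and for analytic models, that this weak input suffices to bring all oscillatory internal modes exactly to rest.

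### A. Motivation and Related Literature

*1) Path Following versus Trajectory Tracking.* Unstable zeros bound the tracking error from below. Aguiar, Hespanha and Kokotović [2], [3] showed that a free timing law can make the $L_2$ error arbitrarily small for paths generated by an exosystem. Dačić and Kokotović [4] stabilize the zero dynamics through the path parameter under geometric conditions on the path. Miller and Middleton [5] ask which paths can be followed arbitrarily well in $L_2$, and obtain bounds that are tight in special cases. When the timing is fixed, stable inversion [6] handles unstable zeros by pre-actuation, which moves the robot off its path. We instead consider finite paths of arbitrary shape, zero or uniformly small error, exact terminal rest, and travel time under derivative limits.

*2) Input Shaping.* Posicast control and input shaping [7], [8] cancel vibration by averaging delayed copies of a command. Averaging deforms a curved path [9]. Shaping the path parameter instead preserves the path but in general loses the cancellation, because the delayed copies no longer excite the same response. Our construction replaces the delayed copies by groups of path pieces whose total responses are equal.

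*3) Nonnegative Controls and Local Controllability.* On a straight path, the speed is a nonnegative input to a time-invariant system. The role of real eigenvalues in that setting is classical, by Saperstone and Yorke [10] and Brammer [11]. Positive real zeros likewise obstruct monotone step responses; see [12]. These arguments use convexity of the reachable set, which is lost on a curved path. Our nonlinear proof follows the plan, familiar from Sussmann's work [13], of cancelling Taylor terms by a symmetry and then correcting the remainder. It uses Nagano's theorem [14] and a standard argument for nonsingular controls [15].

*4) Fair Division.* The Hobby–Rice theorem [16] annihilates finitely many integrals by a sign pattern with few switches. Lazarev and Lieb [17] and Frick and Superdock [18] proved versions for smooth phases and odd nonlinear functionals. These results are the closest mathematical antecedents of our single-frequency case. For several frequencies, or for damped and unstable modes, delays no longer act as sign changes. We therefore combine the topological proof of Alon's necklace theorem [19] with equal-weight quadrature [20]–[22].

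### B. Contributions and Organization of the Paper

We prove three results that, to our knowledge, are new.

- For linear internal dynamics with no real eigenvalue, exact path following with zero residual internal state costs only an additive, path-independent amount of time (Theorem 1).
- For controllable linear internal dynamics with an invertible system matrix, the worst-case added time at tolerance $\epsilon$ is given, up to $O(1)$, by an explicit formula in which only real eigenvalues appear (Theorem 2).
- For analytic nonlinear internal dynamics with no real eigenvalue at rest along the path, every piecewise analytic path can be followed exactly from rest to rest (Theorem 3).

Our timing laws are chosen in advance from the model and the path. They establish what temporal adaptation can achieve; we do not claim a feedback realization or an efficient algorithm.

Section II states the problem. Section III develops the construction and proves Theorems 1 and 2. Section IV proves Theorem 3. Section V gives examples, and Section VI concludes.

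## II. Exact Path Following by Timing: Problem Formulation

We extend the $n$th-order robot model of [1], where $n\ge2$, with an internal state. The position $x\in\mathbb R^d$ and the internal state $\eta\in\mathbb R^D$ obey

$$x^{(n)}=u,\qquad \dot\eta=\psi(\eta,x,\dot x,\dots,x^{(n-1)}),\qquad \psi(0,x,0,\dots,0)=0. \tag{1}$$

Thus $\eta$ is the deviation from internal equilibrium. In the *linear case*,

$$\dot\eta=Z\eta+B\dot x. \tag{2}$$

This covers square linear plants that have a vector relative degree and no zero at the origin. In normal form, their internal dynamics read $\dot\zeta=Z\zeta+Px$, where the eigenvalues of $Z$ are the plant zeros [23]. The substitution $\eta=\zeta+Z^{-1}Px$ gives (2).

We fix finite positive limits

$$\|x^{(j)}\|\le b_j,\qquad j=1,\dots,n. \tag{3}$$

A function is called *regular* if it is $C^{n-1}$ with a Lipschitz derivative of order $n-1$. The last limit in (3) is understood almost everywhere.

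**Definition 1** *(Quiet Motion).* A *motion* of duration $T$ is a regular function $x:\mathbb R\to\mathbb R^d$ that satisfies (3) and is constant on $(-\infty,0]$ and on $[T,\infty)$. It is *quiet* if the solution of the internal dynamics with $\eta(0)=0$ has $\eta(T)=0$.

In the linear case, a motion is quiet if and only if

$$\int_0^Te^{-Zt}B\dot x(t)\,dt=0. \tag{4}$$

**Definition 2** *(Path Following).* A motion $x$ of duration $T$ *follows* a continuous path $p:[0,1]\to\mathbb R^d$ *with tolerance* $\epsilon\ge0$ if $x(0)=p(0)$, $x(T)=p(1)$, and

$$\|x(t)-p(s(t))\|\le\epsilon\qquad\forall t\in[0,T]$$

for some continuous nondecreasing surjection $s:[0,T]\to[0,1]$. If $\epsilon=0$, it follows $p$ *exactly*.

If $p$ has clearance $\epsilon$ in the free space of positions, then such a motion is collision-free. Let $T_\epsilon(p)$ be the infimal duration of quiet motions that follow $p$ with tolerance $\epsilon$. Let $T_{\rm rig}(p)$ be the infimal duration of all motions that follow $p$ exactly, which is the optimal time for a rigid robot. The worst-case delay caused by the internal dynamics is

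$$\Delta(\epsilon):=\sup\{T_\epsilon(p)-T_{\rm rig}(p)\;:\;T_{\rm rig}(p)<\infty\}.$$

These quantities constrain the derivatives of $x$, but not the size of $\eta$ during the motion.

## III. Exact Path Following by Timing: General Framework

We cut a nominal motion into pieces, execute each piece between two stops, and delay it by one of $k$ fixed amounts. The delays are chosen so that $k$ equal responses would cancel. The cuts are chosen so that the $k$ groups of pieces do have equal responses.

### A. Fundamental Elements for Exact Path Following

#### 1) Stopping without Violating the Limits

A nominal motion may saturate (3), so an arbitrary slowdown can violate it. Exponential ramps avoid this.

**Lemma 1** *(Stopping at Bounded Cost).* There are a constant $\tau$ and a continuous function $\ell$, depending only on $n$ and the limits, with $\ell(0)=0$ and $\ell(c)\le c+\tau$, such that the following holds. For every motion $y$ and all $c\le c'$, there is a motion $y_{c,c'}=y\circ\sigma$ of duration $\ell(c'-c)$, where $\sigma$ increases from $c$ to $c'$ with $0\le\dot\sigma\le1$. Moreover, $y_{c,c'}$ and its first $n-1$ derivatives are continuous in $(c,c',t)$.

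*Proof.* For $h>0$, put $\gamma(t)=(1-e^{-t/h})^n$ for $t\ge0$ and $\gamma(t)=0$ otherwise. For $l\ge0$, let $v(t)=\gamma(t)\gamma(l-t)$. The integral $\int v$ is continuous and strictly increasing in $l$, and it vanishes at $l=0$. It is at least $l-2nh$, because $\int_0^\infty(1-\gamma)\le nh$. Let $\ell$ be its inverse function, and set $\tau=2nh$, $l=\ell(c'-c)$ and $\sigma(t)=c+\int_0^tv$. Since $\gamma$ is $C^{n-1}$, the regularity and continuity claims follow.

It remains to check (3). Write $C_n$ for constants depending only on $n$. For $0<t<l$ and $1\le j<n$, we have

$$|\gamma^{(j)}(t)|\le C_nh^{-j}e^{-t/h},\qquad e^{-t/h}\le1-\gamma(t)\le1-v(t).$$

The same holds for the other factor of $v$, so $|v^{(j)}|\le C_nh^{-j}(1-v)$. The chain rule gives

$$(y\circ\sigma)^{(j)}=v^jy^{(j)}(\sigma)+\sum_{1\le i<j}Q_{j,i}\,y^{(i)}(\sigma).$$

Each monomial of $Q_{j,i}$ is a product of $i$ derivatives of $v$ whose orders sum to $j-i\ge1$. Hence

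$$\|(y\circ\sigma)^{(j)}\|\le v\,b_j+(1-v)\,C_n\sum_{1\le i<j}b_ih^{i-j}.$$

This is at most $b_j$ for all $j\le n$ once $h$ is large enough. ∎

#### 2) Equal-Weight Shapers

**Definition 3** *(Equal-Weight Shaper).* A *shaper* for $Z$ of size $k$ and window $W$ is a list $t_1,\dots,t_k\in[0,W]$, with repetitions allowed, such that $\sum_je^{-Zt_j}=0$.

For example, if $Z^2=-\omega^2I$, then $(0,\pi/\omega)$ is a shaper. Classical shapers allow unequal weights, whereas we need equal weights and a prime size. The next lemma is a variant of results in [20], [21], proved by the degree method of [22].

**Lemma 2** *(Equal-Weight Quadrature).* Let $\mathcal V$ be a $q$-dimensional space of continuous real functions on $[0,W]$, and suppose that for some $K\ge1$,

$$\max|f|\le K\max f\qquad\forall f\in\mathcal V. \tag{5}$$

Then, for every integer $k\ge3qK$, there are $t_1,\dots,t_k\in[0,W]$ with $\sum_jf(t_j)=0$ for all $f\in\mathcal V$.

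*Proof.* Give $\mathcal V$ an inner product and triangulate its unit sphere. For each vertex $v$, choose a maximizer $t_v$ of $v$. By (5), $\max f$ is bounded away from zero on the sphere. So, for a fine enough triangulation, $f(t_v)\ge\frac12\max f$ whenever $f$ lies in a simplex with vertex $v$.

For $f$ on the sphere with barycentric coordinates $\mu_v$, let $Q_f$ be the quantile function of $\sum_v\mu_v\delta_{t_v}$, and put

$$t_j(f)=k\int_{(j-1)/k}^{j/k}Q_f\;\in[0,W].$$

These numbers are continuous in $f$. Since $Q_f$ has at most $q-1$ jumps, all but at most $q-1$ of them equal some $t_v$ with $\mu_v>0$. Therefore

$$\sum_jf(t_j(f))\ge\Big(\frac{k-q+1}{2}-(q-1)K\Big)\max f>0.$$

Extend $t_j$ to the unit ball by $t_j(cf)=c\,t_j(f)$ for $0\le c\le1$. Define $G(f)\in\mathcal V$ by $\langle G(f),g\rangle=\sum_jg(t_j(f))$ for all $g\in\mathcal V$. Then $G$ is continuous and $\langle G(f),f\rangle>0$ on the sphere. By Brouwer's theorem, $G$ has a zero in the ball. ∎

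Suppose now that $Z$ has no real eigenvalue. List the roots of its minimal polynomial $\chi$, with multiplicity, as $\alpha_j\pm\mathrm i\omega_j$, where $\omega_j>0$ and $j=1,\dots,m$. Put

$$W_0:=\sum_{j=1}^m\frac{\pi}{\omega_j}.$$

**Lemma 3** *(Existence and Size of Shapers).* Let $Z$ have no real eigenvalue.

i) For every $W>W_0$, there is a shaper of prime size with window $W$.

ii) If all $\alpha_j=0$, there is a shaper of prime size $k=O(m^3\log 2m)$ with window $W=O(W_0\,m^2\log2m)$. The implied constants are absolute.

*Proof.* Let $\mathcal V$ be the space of real solutions of $\chi(-d/dt)f=0$. It has dimension $q=2m$ and contains the entries of $e^{-Zt}$. By Lemma 2, it suffices to prove (5).

Let $\nu$ be the convolution of the $m$ classical shapers $\delta_0+e^{\pi\alpha_j/\omega_j}\delta_{\pi/\omega_j}$ of [7], [8], normalized to mass one. It is supported in $[0,W_0]$ and has an atom at $0$. Its Laplace transform vanishes at the roots of $\chi$ with their multiplicities, so

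$$\int f(t+t')\,d\nu(t')=0\qquad\forall f\in\mathcal V,\ t\in\mathbb R. \tag{6}$$

i) If $f\le0$ on $[0,W]$, then (6) forces $f=0$ on $[0,W-W_0]$, and hence $f\equiv0$. Compactness of the unit sphere gives (5).

ii) We use an annihilating polynomial of bounded norm, a device from Turán's power-sum method [24]. Put $\beta=1-1/q$, $J=\lceil q\ln q\rceil$ and $M=qJ$, and consider the polynomial

$$P(z)=(1-z)\frac{1-\beta^Jz^J}{1-\beta z}.$$

It has degree $J$, with $P(0)=1$ and $P(1)=0$. On the unit circle,

$$|P|\le\frac{2}{1+\beta}(1+\beta^J)\le(1+1/q)^2.$$

For real $h\ne0$, take the product over the $q$ roots $\lambda$ of $\chi$:

$$\prod_\lambda P(e^{\lambda h}z)=1+\sum_{l=1}^Ma_lz^l.$$

This polynomial is divisible by $\prod_\lambda(z-e^{-\lambda h})$, so $f(t)=-\sum_la_lf(t+lh)$ for $f\in\mathcal V$. It is bounded by $e^2$ on the unit circle. The Parseval and Cauchy–Schwarz inequalities thus give

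$$f(t)^2\le e^4\sum_{l=1}^Mf(t+lh)^2.$$

Average this over $h\in[W_0,2W_0]$, or over the negative of that interval. Since $\sum_{c/2\le l\le c}1/l\le2$ for every $c>0$, we obtain, for either sign,

$$f(t)^2\le\frac{2e^4}{W_0}\int_{W_0}^{2MW_0}f(t\pm t')^2\,dt'.$$

Take $W=(4M+2)W_0$ and $I=[W_0,W-W_0]$. For each $t\in[0,W]$, one of the two ranges of integration lies in $I$. Hence, with maxima over $[0,W]$,

$$\max|f|\le\frac{2e^4}{W_0}\int_I|f|.$$

The weight $w=1_{[0,W-W_0]}*\nu$ takes values in $[0,1]$, equals one on $I$, and vanishes outside $[0,W]$. By (6), $\int fw=0$. Therefore

$$\int_I|f|\le\int|f|\,w=2\int\max(f,0)\,w\le2W\max f.$$

So (5) holds with $K=4e^4(4M+2)$. Bertrand's postulate gives a prime $k\ge3qK$ with $k=O(qK)$. ∎

#### 3) Fair Division of a Motion

The response to a piece is not additive in the piece, and it depends on the position of the piece in the schedule. The topological proof of the necklace theorem [19] needs neither property, and we record it in the form required. Let $\Sigma_N=\{\mu\in[0,1]^N:\sum_i\mu_i=1\}$.

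**Lemma 4** *(Fair Division).* Let $k$ be prime, let $E$ be a nonzero finite-dimensional real vector space, and put $N=(k-1)\dim E+1$. Let $F_1,\dots,F_N:\Sigma_N\to E$ be continuous, with $F_i(\mu)=0$ whenever $\mu_i=0$. Then there are $\mu\in\Sigma_N$ and $g:\{1,\dots,N\}\to\{1,\dots,k\}$ such that the $k$ sums

$$S_j=\sum_{i:\,g(i)=j}F_i(\mu)$$

are equal.

*Proof.* The pairs $(\mu,g)$, with $g(i)$ ignored when $\mu_i=0$, form the join of $N$ copies of $\mathbb Z_k$, which is $(N-2)$-connected. The map $(S_1,\dots,S_k)$ is well defined and continuous on this join, and it commutes with cyclic shifts of the labels.

If the sums were never all equal, subtracting their mean and normalizing would give an equivariant map to a sphere of dimension $(k-1)\dim E-1=N-2$. The action on that sphere is free because $k$ is prime. This contradicts Dold's theorem [25]: for a nontrivial finite group, there is no equivariant map from an $r$-connected complex to a free complex of dimension at most $r$. ∎

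### B. Exactness and Travel Time for Linear Internal Dynamics

**Theorem 1** *(Exact Path Following at Additive Cost).* Consider (2), where $Z$ has no real eigenvalue. Take a shaper of prime size $k$ and window $W$, and put $N=D(k-1)+1$. Then, for every $B$ and every motion $y$ of duration $T_y$, there is a quiet motion $x=y\circ\sigma$ of duration at most

$$T_y+N(\tau+W).$$

Here $\sigma$ goes from $0$ to $T_y$ with $0\le\dot\sigma\le1$ and has at most $N-1$ intermediate pauses. In particular, $\Delta(0)\le N(\tau+W)$. If all eigenvalues are purely imaginary, then

$$\Delta(0)=O\big(Dm^3\log(2m)\,[\tau+W_0\,m^2\log(2m)]\big).$$

*Proof.* For $\mu\in\Sigma_N$, define cut points, durations and base times by

$$c_i=T_y\sum_{j\le i}\mu_j,\qquad \ell_i=\ell(\mu_iT_y),\qquad \hat t_i=\sum_{j<i}(\ell_j+W).$$

Put

$$F_i(\mu)=e^{-Z\hat t_i}\int_0^{\ell_i}e^{-Zt}B\,\dot y_{c_{i-1},c_i}(t)\,dt.$$

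By Lemma 1, $F_i$ is continuous and vanishes when $\mu_i=0$. Lemma 4 gives $\mu$ and $g$ for which all $k$ group sums equal one vector $S$.

Start the piece $y_{c_{i-1},c_i}$ at time $\hat t_i+t_{g(i)}$, and stand still between pieces. Piece $i$ ends by time $\hat t_i+W+\ell_i=\hat t_{i+1}$, so the pieces occur in order and do not overlap. The result is a motion $x=y\circ\sigma$ of duration $\hat t_{N+1}\le T_y+N(\tau+W)$. Finally,

$$\int e^{-Zt}B\dot x\,dt=\sum_{i=1}^Ne^{-Zt_{g(i)}}F_i(\mu)=\Big(\sum_{j=1}^ke^{-Zt_j}\Big)S=0,$$

which is (4). The last bound follows from Lemma 3. ∎

Since $y$ is arbitrary, the minimum time for quiet collision-free motion exceeds that of the rigid robot by at most $N(\tau+W)$ in every free space, however narrow. The proof also applies to any time window of $y$. Thus a preview of $H$ units of nominal time suffices for a travel time of $T_y+\lceil T_y/H\rceil N(\tau+W)$.

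We now allow real eigenvalues. Let $z_+$ be the smallest positive eigenvalue of $Z$, and let $-z_-$ be the negative eigenvalue closest to zero. Let $r_\pm$ be the sizes of their largest Jordan blocks, and define

$$\Lambda_\pm(\epsilon):=\frac1{z_\pm}\Big(\ln\frac1\epsilon+(r_\pm-1)\ln\ln\frac1\epsilon\Big).$$

We set $\Lambda_\pm=0$ when $Z$ has no real eigenvalue of the corresponding sign.

**Theorem 2** *(Only Real Eigenvalues Cost Unbounded Time).* Consider (2), where $Z$ is invertible and $(Z,B)$ is controllable. Then, as $\epsilon\to0$,

$$\Delta(\epsilon)=\Lambda_+(\epsilon)+\Lambda_-(\epsilon)+O(1),$$

where the constant depends only on $Z$, $B$, $n$ and the limits. Moreover, $\Delta(0)<\infty$ if and only if $Z$ has no real eigenvalue. If it has one, then $T_0(p)=\infty$ for straight segments in almost every direction.

*Proof.* Below, $C$ denotes constants independent of $\epsilon$ and of the motion.

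*Upper bound.* Split $\mathbb R^D=V_c\oplus V_+\oplus V_-$ according to the nonreal, positive and negative eigenvalues, and split $Z$ and $B$ accordingly. Let a motion $y$ of duration $T_y$ follow $p$ exactly. Theorem 1, applied to $(Z_c,B_c)$, gives a motion $x_1$ of duration $T_1\le T_y+C$. It takes the internal state $\eta_+\in V_+$ to $\eta_-\in V_-$, where

$$\eta_+=-\int_0^{T_1}e^{-Z_+t}B_+\dot x_1\,dt,\qquad \eta_-=\int_0^{T_1}e^{Z_-(T_1-t)}B_-\dot x_1\,dt.$$

Both vectors have norm at most $Cb_1$, whatever the path.

We create $\eta_+$ and remove $\eta_-$ by pre- and post-actuation, as in [6]. By the Hautus test, the system with state $(x,\dots,x^{(n-1)},\eta)$ and input $u$ is controllable. So for each $\zeta\in\mathbb R^D$ there is a loop of unit duration, with $x$ starting and ending at rest at the same point, that takes $\eta$ from $0$ to $\zeta$. There is another that takes $\zeta$ to $0$. Their displacements and first $n$ derivatives are bounded by $C\|\zeta\|$.

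Now steer $\eta$ from $0$ to $e^{-Z_+t_+}\eta_+$, wait for time $t_+$, execute $x_1$, wait for time $t_-$, and steer $e^{Z_-t_-}\eta_-$ to $0$. We have

$$\|e^{\mp Z_\pm t}\|\le C(1+t)^{r_\pm-1}e^{-z_\pm t}.$$

Hence, for small $\epsilon$, waiting times $t_\pm=\Lambda_\pm(\epsilon)+O(1)$ make both loops obey (3) and stay within $\epsilon$ of the endpoints of $p$.

*Lower bound.* If there is no real eigenvalue, a constant path shows that $\Delta(\epsilon)\ge0$, and Theorem 1 completes the proof.

Otherwise, let $\lambda$ be $z_+$ or $-z_-$, with spectral projection $P_\lambda$ and largest Jordan block of size $r$. The nonzero matrix $(Z-\lambda)^{r-1}P_\lambda$ commutes with $Z$, so by controllability it does not annihilate the range of $B$. Thus almost every $v\in\mathbb R^d$ satisfies $(Z-\lambda)^{r-1}P_\lambda Bv\ne0$ for each of these eigenvalues that exists. Fix such a $v$ and let $p(s)=sv$.

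Let $x=s(t)v+\xi(t)$ be a quiet motion of duration $T$, with $\|\xi\|\le\epsilon$ and $\xi(0)=\xi(T)=0$. Choose $t_*$ with $s(t_*)=1/2$. For $\lambda=z_+$, integration by parts in (4) gives

$$\Big\|\int_0^Te^{-Zt}P_\lambda Bv\,ds(t)\Big\|=\Big\|\int_0^TZe^{-Zt}P_\lambda B\xi\,dt\Big\|\le C\epsilon.$$

The vectors $(Z-\lambda)^jP_\lambda Bv$, for $0\le j<r$, are linearly independent. So some linear functional maps $e^{-Zt}P_\lambda Bv$ to

$$\phi(t)=(t+r/\lambda)^{r-1}e^{-\lambda t},$$

which is positive and decreasing for $t\ge0$. It follows that

$$\tfrac12\phi(t_*)\le\int_0^T\phi\,ds\le C\epsilon.$$

This is impossible for $\epsilon=0$. For small $\epsilon>0$, it gives $t_*\ge\Lambda_+(\epsilon)-O(1)$.

For $\lambda=-z_-$, apply the same argument to $\int_0^Te^{Z(T-t)}B\dot x\,dt=0$ in the variable $T-t$. It again excludes $\epsilon=0$, and it gives $T-t_*\ge\Lambda_-(\epsilon)-O(1)$. Adding the two bounds finishes the proof, since $T_{\rm rig}(p)$ is finite and independent of $\epsilon$. ∎

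Theorem 2 quantifies the gap between path following and trajectory tracking. Suppose that the timing is prescribed up to a shift: a quiet motion $x$ has the endpoints of $y$ and satisfies $\|x(t)-y(t-t_0)\|\le\epsilon$, where $0\le t_0\le T-T_y$. Let $w^*Z=\lambda w^*$, and suppose that $y$ excites this mode, so that $R=\int e^{-\lambda t}w^*B\dot y\,dt\ne0$. Integration by parts in (4) gives

$$|R|\,e^{-t_0\operatorname{Re}\lambda}\le\epsilon\,|\lambda|\,\|w^*B\|\int_0^Te^{-t\operatorname{Re}\lambda}\,dt.$$

So tracking needs time at least $\ln(1/\epsilon)/\operatorname{Re}\lambda-O(1)$ for an unstable mode, and at least of order $1/\epsilon$ for an undamped one. Free timing removes these costs on all paths precisely when $\lambda$ is not real.

The formulation of [1] asks only for asymptotic convergence. In that case, negative eigenvalues are harmless too.

**Corollary 1** *(Exact Path Following with Convergence).* Under the assumptions of Theorem 2, every path with $T_{\rm rig}(p)<\infty$ can be followed exactly with $\eta(0)=0$ and $\eta(t)\to0$ if and only if $Z$ has no positive real eigenvalue.

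*Proof.* If there is none, apply Theorem 1 to $(Z_c,B_c)$; the $V_-$ component decays after the motion ends. Otherwise, convergence forces the $V_+$ component to vanish when the motion ends. The lower-bound argument for $z_+$ excludes this on almost every segment. ∎

## IV. Exact Path Following by Timing: Nonlinear Internal Dynamics

Superposition fails for a crane, or for a flexible arm whose frequencies depend on its configuration. We show that exact path following nevertheless remains possible. A continuous path is *piecewise analytic* if $[0,1]$ splits into finitely many closed intervals, on each of which the path extends analytically to a neighborhood of that interval.

**Theorem 3** *(Exact Path Following for Analytic Robots).* Let $p$ be piecewise analytic. Suppose that, for every $s\in[0,1]$, the map $\psi$ in (1) is real analytic near $(0,p(s),0,\dots,0)$ and the matrix $\partial_\eta\psi(0,p(s),0,\dots,0)$ has no real eigenvalue. Then, for any limits (3) and any $\bar\eta>0$, some quiet motion follows $p$ exactly with $\|\eta\|\le\bar\eta$ throughout.

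No controllability is assumed, so a mode may be excited only through curvature, only through nonlinear coupling, or not at all. Theorem 2 shows that the spectral assumption cannot be dropped. We do not bound the travel time here.

We work near one parameter value of one analytic piece, and shift that value to $0$. Substituting $x=p(s)$ in (1) gives

$$\dot\eta=f(\eta,s,\dot s,\dots,s^{(n-1)}),\qquad f(0,s,0,\dots,0)=0. \tag{7}$$

Here $f$ is analytic near the origin, and $Z=\partial_\eta f(0)$ has no real eigenvalue.

A *step* of duration $T_\sigma$ is a regular nondecreasing function $\sigma$ that equals $0$ for $t\le0$ and $1$ for $t\ge T_\sigma$. Its *residual* $R_\sigma(a,\delta)$ is the value $\eta(T_\sigma)$ in (7) when $s=a+\delta\sigma$ and $\eta(0)=0$. By analytic dependence on parameters, $R_\sigma$ is analytic near $(0,0)$. Also, $R_\sigma(a,0)=0$.

### A. Cancellation to Every Order

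**Lemma 5** *(Order Raising).* For every step $\sigma$ and integer $J\ge1$, there is a step $\hat\sigma$ with

$$R_{\hat\sigma}(a,\delta)=O\big((|a|+|\delta|)^J\big),$$

such that $T_{\hat\sigma}\ge T_\sigma$ and $\hat\sigma=c\,\sigma$ on $[0,T_\sigma]$ for some $c\in(0,1]$.

*Proof.* Write $\rho=|a|+|\delta|$. Every residual is $O(\rho)$, and the last two properties persist under iteration. So it suffices to raise the order by one. Suppose that $R_\sigma=H+O(\rho^{j+1})$, where $j\ge1$ and $H$ belongs to the space $E$ of $\mathbb R^D$-valued homogeneous polynomials of degree $j$ in $(a,\delta)$. Note that $H(a,0)=0$.

Take a shaper for $Z$ of prime size $k$ and window $W$. Put $N=(k-1)\dim E+1$ and $\hat t_i=(i-1)(T_\sigma+W)$. For $\mu\in\Sigma_N$, let $c_i=\sum_{l\le i}\mu_l$ and

$$F_i(\mu)=e^{-Z\hat t_i}H(a+c_{i-1}\delta,\ \mu_i\delta)\ \in E.$$

These maps satisfy the assumptions of Lemma 4. With the resulting $\mu$ and $g$, define the step

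$$\hat\sigma(t)=\sum_{i=1}^N\mu_i\,\sigma(t-\hat t_i-t_{g(i)})$$

of duration $\hat t_{N+1}$.

The $i$th piece of $a+\delta\hat\sigma$ acts on the internal state by

$$\eta\mapsto e^{ZT_\sigma}\eta+R_\sigma(a+c_{i-1}\delta,\mu_i\delta)+O\big(\|\eta\|(\|\eta\|+\rho)\big).$$

A pause of length $t$ acts by $\eta\mapsto e^{Zt}\eta+O(\|\eta\|(\|\eta\|+\rho))$. So $\eta=O(\rho^j)$ between pieces, and all error terms are $O(\rho^{j+1})$. Consequently,

$$R_{\hat\sigma}=e^{Z(\hat t_{N+1}-T_\sigma)}\sum_ie^{-Zt_{g(i)}}F_i(\mu)+O(\rho^{j+1}).$$

The sum vanishes, as in Theorem 1. Finally, delete the waiting time before the first piece with $\mu_i>0$. This leaves the residual unchanged and makes $\hat\sigma=\mu_i\sigma$ on $[0,T_\sigma]$. ∎

### B. Reachable Internal States

To remove the remaining residual, we need variations of a step that move the internal state in every direction in which it can move at all. Write $\mathbf s=(s,\dots,s^{(n-1)})$.

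**Lemma 6** *(Nonsingular Step).* There are a coordinate projection $\Pi:\mathbb R^D\to\mathbb R^{D'}$, with $0\le D'\le D$, and an analytic map $\Gamma$ with the following properties.

i) The graph $\mathcal O=\{\eta=\Gamma(\Pi\eta,\mathbf s)\}$ contains the origin and is locally invariant under (7), for every regular timing $s(t)$.

ii) There are a step $\sigma$ and regular functions $\phi_1,\dots,\phi_{D'}$, vanishing outside $[0,T_\sigma]$, such that $\sigma+\theta\cdot\phi$ is a step for small $\theta\in\mathbb R^{D'}$ and

$$\det\partial_\theta\big|_{\theta=0}\,\Pi R_{\sigma+\theta\cdot\phi}(0,\delta)$$

vanishes to a finite order $\kappa$ at $\delta=0$.

*Proof.* i) Write (7) as $\dot z=X(z)+wY(z)$, with $z=(\eta,\mathbf s)$ and $w=s^{(n)}$. By Nagano's theorem [14], the origin lies on an analytic submanifold whose tangent space at each point is spanned by the Lie algebra generated by $X$ and $Y$. Let $\mathcal O$ be a small embedded piece of it. It is locally invariant because $X$ and $Y$ are tangent to it. The brackets $\operatorname{ad}_X^jY$, for $0\le j<n$, project onto a basis of the $\mathbf s$-space. So $\mathcal O$ is locally a graph of the stated form.

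ii) Let $\mathcal L$ be the ideal generated by $Y$ in this Lie algebra. The algebra equals $\mathbb RX+\mathcal L$, and $X(0)=0$. Hence $\mathcal L$ spans the tangent space of $\mathcal O$ at the origin, and so at all nearby points of $\mathcal O$.

We first find a nonsingular control, ignoring monotonicity. Fix a small $\varepsilon>0$. Among times $0<T<1$ and controls with $\|w\|_\infty<\varepsilon$, choose a pair maximizing the rank of the differential of $w\mapsto z(T)\in\mathcal O$, where $z(0)=0$. Let $z_1$ be its endpoint and $V$ the image of that differential.

Prolong $w$ by constants $w_1,\dots,w_j\in(-\varepsilon,\varepsilon)$ for short times $h_1,\dots,h_j>0$, and let $\Phi$ be the added flow. The new image contains $d\Phi\,V$, so it equals $d\Phi\,V$ by maximality. It also contains $Y(\Phi(z_1))$, as a limit of variations concentrated near the final time. Thus $d\Phi^{-1}Y(\Phi(z_1))\in V$. Differentiating once in each $h_i$ at zero gives

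$$\big(\operatorname{ad}_{X+w_1Y}\cdots\operatorname{ad}_{X+w_jY}Y\big)(z_1)\in V\qquad\forall j\ge0.$$

These fields span $\mathcal L$. Therefore $V$ is the whole tangent space of $\mathcal O$ at $z_1$.

We now restore monotonicity by analyticity. Let $\mathcal S$ be the space of regular functions $s$ that vanish for $t\le0$ and are constant for $t\ge4$, normed by $\|s^{(n)}\|_\infty$. On a small ball about zero in $\mathcal S$, define

$$G(s)=(\Pi\eta(4),s(4))\in\mathbb R^{D'+1}.$$

This map is analytic on each finite-dimensional subspace.

Form $s_*\in\mathcal S$ by waiting until time $1$, applying $w$, and braking to rest by time $3$ with a control of size $O(\varepsilon)$. For small $\varepsilon$, it lies in the ball. Control variations supported in $[1,1+T]$ move $z(4)$ in every direction tangent to $\mathcal O$. Those that keep $\dot s(4)=\dots=s^{(n-1)}(4)=0$ correspond to elements of $\mathcal S$ with derivative supported in $[1,3]$. Hence $D'+1$ such elements are mapped by $dG(s_*)$ to a basis of $\mathbb R^{D'+1}$.

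Let $\mathcal E_0$ be the span of these elements and $s_*$. Choose $\bar s\in\mathcal S$ with $\dot{\bar s}>0$ on $(0,4)$, and put $\mathcal E=\mathbb R\bar s\oplus\mathcal E_0$. The restriction of $G$ to $\mathcal E$ is a submersion at $s_*$. By analyticity, it is a submersion on a dense subset of the ball of $\mathcal E$.

In particular, it is a submersion at some positive multiple of $\bar s+s_0$, where $s_0\in\mathcal E_0$ is so small that $\dot{\bar s}+\dot s_0>0$ on $(0,4)$. Write this point as $\delta_1\sigma$, where $\delta_1>0$ and $\sigma$ is a step of duration $4$. Every $\phi\in\mathcal E$ satisfies $|\dot\phi|\le C_\phi\,\dot\sigma$, because derivatives of elements of $\mathcal E_0$ are supported in $[1,3]$.

By surjectivity, there are $\phi_1,\dots,\phi_{D'}\in\mathcal E$ with $\phi_i(4)=0$ for which the stated determinant is nonzero at $\delta=\delta_1$. The bound on $\dot\phi_i$ makes $\sigma+\theta\cdot\phi$ a step for small $\theta$. The determinant is analytic on a neighborhood of $[0,\delta_1]$, so its order at zero is finite. ∎

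### C. Exact Cancellation

*Proof of Theorem 3.* For a step $\hat\sigma$ from Lemma 5 and small $\delta$, Lemma 6(i) gives

$$R_{\hat\sigma}(0,\delta)=\Gamma(\Pi R_{\hat\sigma}(0,\delta),\delta,0,\dots,0).$$

Hence $\Gamma(0,\delta,0,\dots,0)=O(\delta^J)$ for every $J$, and by analyticity it vanishes identically. It therefore suffices to make $\Pi\eta$ vanish at the end of a small step. If $D'=0$, every step does so.

Otherwise, take $\sigma$, $\phi$ and $\kappa$ from Lemma 6. Apply Lemma 5 with $J=2\kappa+1$ to obtain $\hat\sigma$ and $c$. For small $\theta$, the function $\hat\sigma+c\,\theta\cdot\phi$ is a step. Define the analytic map

$$U(\delta,\theta)=\Pi R_{\hat\sigma+c\,\theta\cdot\phi}(0,\delta),$$

so that $U(\delta,0)=O(\delta^{2\kappa+1})$. We can write

$$U(\delta,\theta)=\Psi_\delta\big(\Pi R_{\sigma+\theta\cdot\phi}(0,c\delta)\big),$$

where $\Psi_\delta$ is the flow of $\Pi\eta$ on $\mathcal O$ from time $T_\sigma$ to time $T_{\hat\sigma}$, under $s=\delta\hat\sigma$. The derivative of $\Psi_0$ at the origin is invertible. So the determinant of $A_\delta=\partial_\theta U(\delta,0)$ vanishes to order exactly $\kappa$, and $\|A_\delta^{-1}\|=O(\delta^{-\kappa})$.

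Consider the map $\theta\mapsto\theta-A_\delta^{-1}U(\delta,\theta)$ on the ball $\|\theta\|\le\delta^{\kappa+1/2}$. It has Lipschitz constant $O(\delta^{1/2})$ and moves the center by $O(\delta^{\kappa+1})$. For every sufficiently small $\delta>0$, it thus has a fixed point, at which $U(\delta,\theta)=0$.

We have shown that there is a quiet monotone transfer from $0$ to $\delta$ for every small $\delta>0$. Along it, $\eta$ and the derivatives of $x=p(s)$ are $O(\delta)$, so all required bounds hold. The substitution $\tilde s(t)=-s(-t)$, $\tilde\eta(t)=\eta(-t)$ preserves the form (7) and replaces $Z$ by $-Z$. Hence there is also such a transfer from $-\delta$ to $0$ for every small $\delta>0$.

These conclusions hold at each parameter value of an analytic piece. Let $s^*$ be the supremum of the values reachable from the start of the piece by finitely many such transfers. The transfers ending at $s^*$ show that $s^*$ is reachable. Those starting at $s^*$ show that it is the end of the piece. Concatenating over the finitely many pieces completes the proof. ∎

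## V. Examples

### A. Underactuated Mechanical Systems

Consider a mechanical system with actuated coordinates $x$ and finitely many passive coordinates $\vartheta$. Suppose that its Lagrangian $L$ is kinetic minus potential energy, with an analytic positive definite inertia matrix and an analytic potential. Suppose also that, near the path, there is an analytic branch $\vartheta^*(x)$ of nondegenerate minima of the potential in $\vartheta$.

The actuators can assign $\ddot x$ [26], and $\eta=(\vartheta-\vartheta^*(x),\partial L/\partial\dot\vartheta)$ obeys (1) with $n=2$. Its linearization at rest has the nonzero imaginary eigenvalues of small oscillations. Theorem 3 therefore shows that every such system can follow a piecewise analytic path of its actuated coordinates exactly and stop with no residual oscillation. This includes spherical and multiple pendulum cranes, with hoisting, and arms with finitely many undamped elastic modes.

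### B. A Single Oscillation

When waiting can reverse the sign of the internal state, the Borsuk–Ulam theorem alone gives a small explicit bound, even at large amplitude. The argument is that of the Hobby–Rice theorem [16], [18].

**Proposition 1** *($D$ Pauses Suffice).* Let $\psi$ be locally Lipschitz, and suppose that solutions exist for all forward time along every motion. Suppose that, at every fixed position, the internal dynamics take each $\eta$ to $-\eta$ in time at most $\Theta$. Then every motion $y$ of duration $T_y$ has a quiet retiming with at most $D$ intermediate pauses and duration at most $T_y+(D+1)\tau+D\Theta$.

*Proof.* For $\xi$ in the unit sphere of $\mathbb R^{D+1}$, put $c_i=T_y\sum_{j\le i}\xi_j^2$, and let $\varsigma_i\in\{\pm1\}$ be the sign of $\xi_i$. Let $\Phi_i$ be the internal flow map of the piece $y_{c_{i-1},c_i}$. Define

$$\zeta_0=0,\qquad \zeta_i=\varsigma_i\Phi_i(\varsigma_i\zeta_{i-1}).$$

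When $\xi_i=0$, the map $\Phi_i$ is the identity and the choice of sign is irrelevant. So $\xi\mapsto\zeta_{D+1}$ is continuous and odd, and it has a zero by the Borsuk–Ulam theorem.

Execute the corresponding nonempty pieces in order. Whenever the sign changes, wait until $\eta$ has become $-\eta$. The internal state after piece $i$ is then $\varsigma_i\zeta_i$, so the final state is zero. ∎

For instance, two pauses suffice for the hardening spring $\ddot\vartheta+\omega^2\vartheta+\vartheta^3=-\ddot x_1$, with $\eta=(\vartheta,\dot\vartheta+\dot x_1)$ and $\Theta=\pi/\omega$.

### C. A Staircase Path

The additive cost cannot be avoided. Let coordinate $x_j$ drive its own undamped linear mode of frequency $\omega_j$, for $j=1,\dots,d$, so that $D=2d$. Consider the path that advances by $\delta$ along each axis in turn.

On an exact motion, the functions $\dot x_j\ge0$ are supported on non-overlapping time intervals. Quietness requires $\int e^{-\mathrm i\omega_jt}\dot x_j\,dt=0$, so the $j$th interval has length at least $\pi/\omega_j$. Since $T_{\rm rig}\to0$ as $\delta\to0$, we get $\Delta(0)\ge\sum_j\pi/\omega_j$. For equal frequencies, this and Proposition 1 give

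$$\frac{D\pi}{2\omega}\le\Delta(0)\le\frac{D\pi}{\omega}+(D+1)\tau.$$

Hence the linear dependence on $D$ in Theorem 1 is optimal.

## VI. Conclusions

We have identified when timing alone can bring the internal dynamics of a robot to rest on a prescribed path. For linear models, nonreal eigenvalues cost only a path-independent additive time, whether they are stable, undamped or unstable. For controllable linear models with an invertible system matrix, real eigenvalues account for the entire unbounded cost of a small tolerance. For analytic nonlinear models with no real eigenvalue at rest, exact rest-to-rest following is possible on every piecewise analytic path.

Several questions remain open. Our bound for undamped modes is polynomial in $m$, and we do not know its true order. We do not know whether analyticity in Theorem 3 can be weakened to smoothness. It would also be useful to compute these timing laws efficiently, and to combine them with the motion prediction of [1] so that clearance is needed only for disturbances and model error.
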